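# Approximate-KKT Conditions and the Fixed Point Index: Which Solutions of a Debreu Game Can Be Missed under Reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A solution of a Generalized Nash Equilibrium Problem (GNEP) may violate the Approximate-KKT (AKKT) conditions, and then no method generating AKKT sequences can converge to it. We determine which solutions can be lost in this way in Debreu games, that is, smooth player convex GNEPs on compact boxes with nonempty feasible sets and continuous optimal values. No constraint qualification is assumed. A reformulation of such a game may change the constraint functions and add variables that the constraints force to vanish. For two or more players, we prove that a set of solutions is the set of AKKT solutions of some reformulation if and only if it is closed and carries the fixed point class of the best response map. When the solution set is locally contractible, as it is for polynomial or analytic data, the second condition means that the set meets every component of nonzero index. In that case, a solution is AKKT in all reformulations exactly when it is isolated and has nonzero index. We also prove that, on Debreu games, an Augmented Lagrangian method with box-constrained subproblems is well defined and has only solutions as limit points. Two shorter results treat shared convex constraints and nonconvex games.

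**Key words:** Generalized Nash Equilibrium Problems, Approximate-KKT conditions, Fixed point index, Reformulations, Augmented Lagrangian methods.

## 1 Introduction

We study the game in which each player $v=1,\dots,N$ chooses $x^v\in\mathbb R^{n_v}$ and, given the choices $x^{-v}$ of the rivals, solves

$$P^v(x^{-v}):\quad \min_{x^v} f^v(x^v,x^{-v})\quad s.t.\quad g^v(x^v,x^{-v})\le 0,\quad x^v\in K^v. \tag{1.1}$$

Here $n:=n_1+\dots+n_N$, the functions $f^v:\mathbb R^n\to\mathbb R$ and $g^v:\mathbb R^n\to\mathbb R^{m_v}$ are continuously differentiable, and $K^v$ is a compact box. A point $x$ is a solution when $x^v$ solves $P^v(x^{-v})$ for every $v$. We write $E$ for the set of solutions.

In nonlinear programming, the KKT residual can be made arbitrarily small near any local minimizer [1]. This fact, the necessity of the AKKT condition, justifies the usual stopping criteria. Bueno, Haeser and Rojas [3] discovered that it fails for games, even jointly convex ones. They proved that AKKT remains necessary for certain separable constraints and at variational equilibria. They also observed that methods generating AKKT sequences, including the Augmented Lagrangian methods of [3, 12], may neglect solutions, and they asked when such a method is well defined and has limit points.

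These results leave the extent of the problem open. Can AKKT discard all solutions of a well-behaved game, or an arbitrary part of them? Which solutions are safe? Since AKKT depends on how the constraints are written, an answer that concerns the game itself must allow for reformulations.

We give a complete answer for the smooth convex case of Debreu's existence theorem [5]. The best response map of such a game determines a cohomology class, which records the fixed point indices of the solutions. In every formulation, the AKKT solutions form a closed set that carries this class. Our main result, Theorem 3.1, is that for $N\ge2$ *there is no other restriction*: each closed set of solutions carrying the class is the AKKT set of some reformulation. For example, if $E$ is connected and locally contractible, some solution is always AKKT. Yet the AKKT set can be made equal to any single solution, to all of $E$, or to any closed set in between.

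The closest earlier results concern perturbations rather than optimality conditions. O'Neill [14] described by means of the index what perturbations of a map can do to its fixed points. Following Kohlberg and Mertens [13], Govindan and Wilson [10] and Govindan, Laraki and Pahl [9] obtained analogues for finite games by adding duplicate strategies. Our auxiliary variables are modeled on that idea. The new difficulty is that we construct one fixed game, with exactly the original solutions, and must control all of its AKKT sequences, whose multipliers and tolerances are unrestricted. We do so by making each player's tolerance visible to the rivals.

On the algorithmic side, the analyses in [3, 12, 15] obtain KKT points under constraint qualifications, and limits of penalized games are studied in [16] under lower semicontinuity assumptions. It is known from [7] that solutions without multipliers can appear stably when constraints are shared. We are not aware of an earlier characterization of the solutions that AKKT can miss.

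Section 2 collects definitions and topological facts. Section 3 introduces reformulations and states the main theorem, whose two directions are proved in Sections 4 and 5. Section 6 treats the Augmented Lagrangian method. Section 7 contains two results outside the class of Debreu games, and Section 8 concludes.

We write $K:=\prod_vK^v$ and $K^{-v}:=\prod_{v'\ne v}K^{v'}$. The projection onto either box is denoted by $\pi$. The symbols $\|\cdot\|$ and $\operatorname{dist}$ refer to the Euclidean norm, and $\operatorname{dist}_\infty$ to the maximum norm. The normal cone to a convex set $C$ is $N_C$, and $a_+:=\max\{0,a\}$ componentwise. Homology and cohomology are singular, with integer coefficients.

## 2 Preliminaries

**Definition 2.1 (AKKT-GNEP).** *A feasible point $\bar x$ is AKKT if there are $x^k\to\bar x$, $\lambda^{k,v}\in\mathbb R^{m_v}_+$ and $\nu^{k,v}\in N_{K^v}(\bar x^v)$ such that $\lambda_i^{k,v}=0$ whenever $g_i^v(\bar x)<0$, and*

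$$\nabla_{x^v}f^v(x^k)+\sum_{i}\lambda_i^{k,v}\nabla_{x^v}g_i^v(x^k)+\nu^{k,v}\to0,\qquad v=1,\dots,N.$$

This is equivalent to [3, Definition 5.1], with the bounds listed among the constraints. The sequence $\{x^k\}$ must be the same for all players.

**Remark 2.1.** Let $x_j\to\bar x$ and $a_j\to0$, and suppose that $x_j$ is AKKT for the objectives $f^v+\langle a_j^v,x^v\rangle$. For large $j$, each constraint or bound active at $x_j$ is active at $\bar x$. A diagonal argument then shows that $\bar x$ is AKKT. In particular, the AKKT points form a closed set.

Let $X^v(x^{-v})$, $\varphi^v(x^{-v})$ and $B^v(x^{-v})$ be the feasible set, the optimal value and the solution set of $P^v(x^{-v})$.

**Definition 2.2 (Debreu game).** *The GNEP* (1.1) *is a Debreu game if, for each $v$:*

*(D1) $f^v$ and all $g^v_i$ are convex in $x^v$;*

*(D2) $X^v(x^{-v})\ne\emptyset$ for all $x^{-v}\in K^{-v}$;*

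*(D3) $\varphi^v$ is continuous on $K^{-v}$.*

Condition (D3) holds, for instance, when $X^v$ is a continuous multifunction. The definition does not imply that multipliers exist. For a Debreu game $G$, we denote by $A(G)$ the set of *solutions* that are AKKT.

Define the regret of player $v$ by

$$R^v(\xi,x^{-v}):=\max\Big\{\operatorname{dist}_\infty(\xi,K^v),\ \max_i g_i^v(\xi,\pi x^{-v}),\ f^v(\xi,\pi x^{-v})-\varphi^v(\pi x^{-v})\Big\},$$

and let $R(x):=\max_vR^v(x^v,x^{-v})$. The function $R^v$ is continuous, nonnegative and convex in $\xi$, and it vanishes exactly when $\xi\in B^v(\pi x^{-v})$. Hence the best response map

$$\Phi(x):=\prod_vB^v(\pi x^{-v}),\qquad x\in\mathbb R^n,$$

is upper semicontinuous, with nonempty compact convex values in $K$. Its fixed point set is the nonempty compact set $E=R^{-1}(0)$.

For $\sigma>0$, let $\Pi^v(\eta;x^{-v},\sigma)$ be the projection of $\eta$ onto $\{\xi:R^v(\xi,x^{-v})\le\sigma\}$. This compact convex set contains a point where the inequality is strict, so it varies continuously with $(x^{-v},\sigma)$. Therefore $\Pi^v$ is continuous.

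We now turn to the topological notions. For compact $S\subset\mathbb R^n$, write $H^n(\mathbb R^n|S):=H^n(\mathbb R^n,\mathbb R^n\setminus S)$, and similarly for homology. Let $e_n$ be the standard generator of $H^n(\mathbb R^n|0)$. Given a continuous map $w:\mathbb R^n\setminus S\to\mathbb R^n\setminus\{0\}$, set

$$\tilde w:=\min\{1,\operatorname{dist}(\cdot,S)\}\,\frac{w}{\|w\|}\ \text{ off } S,\qquad \tilde w:=0\ \text{ on } S,\qquad [w]:=\tilde w^*e_n\in H^n(\mathbb R^n|S).$$

The class $[w]$ depends only on the homotopy class of $w$. If $S\subset S'$, the natural map $H^n(\mathbb R^n|S)\to H^n(\mathbb R^n|S')$ sends $[w]$ to the class of the restriction of $w$.

**Lemma 2.1.** *For $n\ge2$, the assignment $w\mapsto[w]$ is a bijection from the homotopy classes of maps $\mathbb R^n\setminus S\to\mathbb R^n\setminus\{0\}$ onto $H^n(\mathbb R^n|S)$.*

*Proof.* The open set $Y:=\mathbb R^n\setminus S$ has the homotopy type of a complex of dimension at most $n-1$ [19]. By Hopf's classification theorem [18, Section 8.1], pulling back the generator identifies the homotopy classes of maps $Y\to S^{n-1}$ with $H^{n-1}(Y)$. The connecting homomorphism $H^{n-1}(Y)\to H^n(\mathbb R^n|S)$ is an isomorphism and is natural. □

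Let $\Psi$ be upper semicontinuous, with nonempty compact convex values and no fixed point on an open set $Y$. A *field of $\Psi$* is a continuous map $w$ on $Y$ such that $\langle w(x),x-\xi\rangle>0$ for all $\xi\in\Psi(x)$. Fields exist, by strict separation and a partition of unity, and they form a convex set. The same construction on $Y\times[0,1]$ shows that maps joined by a fixed point free homotopy of this kind have homotopic fields.

**Definition 2.3.** *The fixed point class of a Debreu game $G$ is $\iota(G):=[w]\in H^n(\mathbb R^n|E)$, where $w$ is a field of $\Phi$ on $\mathbb R^n\setminus E$. A closed set $S\subset E$ carries $\iota(G)$ if $\iota(G)$ belongs to the image of $H^n(\mathbb R^n|S)$.*

By Lemma 2.1, for $n\ge 2$ this means that $w$ is homotopic to the restriction of a nowhere vanishing field on $\mathbb R^n\setminus S$.

Let $C$ be open and closed in $E$. An *isolating neighborhood* of $C$ is a bounded open set $U\supset C$ with $\overline U\cap E=C$. The index of $C$ is $\operatorname{ind}(C):=\deg(\tilde w,U,0)$. This is the usual fixed point index of $\Phi$ [4]. It is additive, and $\operatorname{ind}(E)=1$.

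**Lemma 2.2.** *Let $S\subset E$ be closed.*

*(a) If $S$ carries $\iota(G)$, then $S$ meets every open and closed subset of $E$ with nonzero index. In particular, $S\ne\emptyset$.*

*(b) If $E$ is locally contractible, then it has finitely many components, and $S$ carries $\iota(G)$ if and only if it meets every component with nonzero index.*

*Proof.* A class in $H_n(\mathbb R^n|S)$ is determined by its restrictions to the points of $S$ [11, Lemma 3.27]. Let $o_C\in H_n(\mathbb R^n|E)$ be the class that restricts to the orientation at the points of $C$ and to zero at the other points of $E$. Then $\operatorname{ind}(C)=\langle\iota(G),o_C\rangle$ [6, Section IV.5]. If $S\cap C=\emptyset$, the image of $o_C$ in $H_n(\mathbb R^n|S)$ is zero. This proves (a).

In case (b), $E$ has finitely generated homology [11, Theorem A.7 and Corollary A.8], and $H_{n-i}(\mathbb R^n|E)\cong H^i(E)$ [11, Theorem 3.44]. Thus $H_n(\mathbb R^n|E)$ is free on the classes $o_{C_i}$ of the components $C_i$, and $H_{n-1}(\mathbb R^n|E)\cong H^1(E)$ is free. By the universal coefficient theorem, an element of $H^n(\mathbb R^n|E)$ is determined by its values on the $o_{C_i}$.

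For $s_i\in S\cap C_i$, the generator of $H^n(\mathbb R^n|s_i)$ maps to a class $\varepsilon_i$ with value one on $o_{C_i}$ and zero on the others. If $S$ meets each component of nonzero index, then $\iota(G)=\sum\operatorname{ind}(C_i)\varepsilon_i$, the sum being over those components. So $S$ carries $\iota(G)$. The converse is (a). □

**Lemma 2.3.** *Let $b:\mathbb R^n\setminus E\to\mathbb R^n$ be continuous, with $R^v(b^v(x),x^{-v})<R(x)$ for all $x\notin E$ and all $v$. Then $[x-b(x)]=\iota(G)$.*

*Proof.* Let $\alpha\in[0,1]$ and $\xi\in(1-\alpha)\Phi(x)+\alpha b(x)$. By convexity, $R^v(\xi^v,x^{-v})<R(x)$ for every $v$, so $\xi\ne x$. Thus $\Phi$ and $b$ are joined by a homotopy without fixed points, and $x-b(x)$ is a field of $b$. □

## 3 Reformulations and the Main Theorem

We allow the constraints to be rewritten and auxiliary variables to be added, provided that the constraints alone force these variables to vanish.

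**Definition 3.1 (Reformulation).** *Let $G$ be a Debreu game with $N\ge2$. Let $G'$ be a Debreu game with the same players, in which player $v$ chooses $(x^v,z^v)$ in a box containing $K^v\times\{0\}$. Put*

$$d_v:=\max\{\operatorname{dist}_\infty(x^v,K^v),\|z^v\|_\infty\},\qquad \delta_v:=\max_{v'\ne v}d_{v'}.$$

*We call $G'$ a reformulation of $G$ if there is $q\in[0,1)$ such that, for every $v$ and all strategies of the rivals in their boxes:*

*(R1) if $\delta_v=0$, the feasible set of player $v$ is $X^v(x^{-v})\times\{0\}$, and the objective equals $f^v$ on it;*

*(R2) every feasible strategy of player $v$ satisfies $d_v\le q\delta_v$.*

By (R2), each feasible point of $G'$ lies in $K\times\{0\}$. By (R1), deleting the vanishing variables gives back the feasible sets and the objectives of $G$. A mere change of the constraint functions is the special case without auxiliary variables.

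**Lemma 3.1.** *The solution set of a reformulation $G'$ is $E\times\{0\}$. A closed set $S\subset E$ carries $\iota(G)$ if and only if $S\times\{0\}$ carries $\iota(G')$.*

*Proof.* Let $\Phi'$ be the best response map of $G'$, and let $\pi'$ be the projection onto its box. For $\alpha\in[0,1]$, define

$$T_\alpha(x,z):=(\pi x+\alpha(x-\pi x),\alpha z),\qquad \Psi_\alpha:=\Phi'\circ T_\alpha\circ\pi'.$$

The map $T_\alpha$ preserves the box and multiplies each $d_v$ by $\alpha$. A fixed point of $\Psi_\alpha$ lies in the box and satisfies $\max_vd_v\le q\alpha\max_vd_v$, so it belongs to $K\times\{0\}$. By (R1), the fixed point set of $\Psi_\alpha$ is therefore $E\times\{0\}$ for every $\alpha$.

We have $\Psi_1=\Phi'$ and $\Psi_0(x,z)=\Phi(x)\times\{0\}$. If $w$ is a field of $\Phi$, then $(\tilde w(x),z)$ is a field of $\Psi_0$. Hence $\iota(G')=\iota(G)\times e_l$, where $l$ is the dimension of $z$. By the Künneth formula, the cross product with $e_l$ is an isomorphism $H^n(\mathbb R^n|S)\to H^{n+l}(\mathbb R^{n+l}|S\times\{0\})$, and it is natural in $S$. □

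**Theorem 3.1.** *Let $G$ be a Debreu game with $N\ge2$, and let $S\subset E$. The following conditions are equivalent:*

*i) $A(G')=S\times\{0\}$ for some reformulation $G'$ of $G$;*

*ii) $S$ is closed and carries $\iota(G)$.*

*Under ii), one can choose $G'$ with $n+N+2$ auxiliary variables, with one $C^\infty$ constraint per player besides the bounds, and with no AKKT point outside $S\times\{0\}$.*

Together with Lemma 2.2, this gives the following explicit form.

**Corollary 3.1.** *Let $G$ be a Debreu game with $N\ge2$ whose solution set is locally contractible.*

*(a) The sets of AKKT solutions of the reformulations of $G$ are exactly the sets $S\times\{0\}$, where $S\subset E$ is closed and meets every component of nonzero index.*

*(b) A solution is AKKT in every reformulation if and only if it is isolated and has nonzero index.*

*Proof.* Part (a) is immediate, and it gives the "if" part of (b). If $\{\bar x\}$ is not a component of nonzero index, choose a point different from $\bar x$ in each component of nonzero index, and apply (a) to this finite set. □

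The hypothesis on $E$ holds for polynomial or real analytic data, since $E$ is then a compact subanalytic set and can be triangulated [8].

**Example 3.1.** Restrict the game of [3, Example 5.1] to $K=[0,1]^2$. Thus $f^v=x^v$ and $g^1=g^2=(x^1-x^2)^2/2$. This is a Debreu game, and $E$ is the diagonal. At a solution other than the origin, AKKT would require both $x^{k,1}<x^{k,2}$ and $x^{k,2}<x^{k,1}$. At the origin, the lower bounds supply multipliers. So $A(G)=\{0\}$. By Corollary 3.1, no reformulation loses all solutions, but any nonempty closed part of the diagonal can replace the origin.

**Example 3.2.** Let $K=[-1,1]^2$, $f^v=-x^v$, $g^1=(x^1-x^2)^2$ and $g^2=(x^2-p(x^1))^2$, where $p(s):=s+s^2(1-s)/4$. This is a Debreu game with solutions $(0,0)$ and $(1,1)$, of indices $0$ and $1$. At the origin, AKKT would require $x^{k,1}>x^{k,2}>p(x^{k,1})\ge x^{k,1}$. So an isolated solution of index zero can be missed already with polynomial data and no auxiliary variables.

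## 4 Solutions that Cannot Be Missed

For $\rho>0$ and $u^v\in\mathbb R^{m_v}_+$, the Augmented Lagrangian of player $v$ is

$$L^v_\rho(x,u^v):=f^v(x)+\frac1{2\rho}\Big(\|(u^v+\rho g^v(x))_+\|^2-\|u^v\|^2\Big).$$

It is convex in $x^v$. We fix a bound $u^{max}\ge0$ for the multiplier estimates $u=(u^v)_v$.

**Lemma 4.1.** *For a Debreu game, there is $c_0>0$ with the following property. Let $\rho\ge1$, $\varepsilon\in[0,1]$, $u\in[0,u^{max}]$ and $x^{-v}\in K^{-v}$. If $\xi\in K^v$ minimizes $L^v_\rho(\cdot,x^{-v},u^v)$ over $K^v$ up to an error $\varepsilon$, then $R^v(\xi,x^{-v})\le c_0/\sqrt\rho+\varepsilon$.*

*Proof.* At a best response, $L^v_\rho\le\varphi^v(x^{-v})$. Since $(u^v+\rho g^v)_+\ge\rho g^v_+$, we obtain

$$f^v(\xi,x^{-v})-\varphi^v(x^{-v})+\frac\rho2\|g^v(\xi,x^{-v})_+\|^2\le\varepsilon+\frac{\|u^{max}\|^2}{2\rho}.$$

This bounds $f^v-\varphi^v$ as required. Since $f^v-\varphi^v$ is bounded below on $K$, it also gives $\|g^v_+\|\le c_0/\sqrt\rho$. □

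**Theorem 4.1.** *For every Debreu game $G$, the set $A(G)$ is closed and carries $\iota(G)$. In particular, some solution is AKKT, and so is every isolated solution of nonzero index.*

*Proof.* The set $A:=A(G)$ is closed by Remark 2.1. Let $b^v(x,\rho)$ be the unique minimizer of

$$L^v_\rho(\xi,\pi x^{-v},0)+\frac{\|\xi\|^2}{2\rho},\qquad \xi\in K^v.$$

The map $b$ is continuous. By Lemma 4.1, there are $\rho_*$ and $c_1$ such that $R^v(b^v(x,\rho),x^{-v})\le c_1/\sqrt\rho$ for all $x$ and all $\rho\ge\rho_*$.

Suppose that $x^k=b(x^k,\rho_k)$, with $\rho_k\to\infty$ and $x^k\to\bar x$. Then $x^k\in K$ and $R(x^k)\to0$, so $\bar x\in E$. Moreover,

$$0\in\nabla_{x^v}f^v(x^k)+\sum_i\rho_kg_i^v(x^k)_+\nabla_{x^v}g_i^v(x^k)+\frac{x^{k,v}}{\rho_k}+N_{K^v}(x^{k,v}).$$

For large $k$, we have $N_{K^v}(x^{k,v})\subset N_{K^v}(\bar x^v)$, and the constraints inactive at $\bar x$ have zero coefficients. Hence $\bar x\in A$.

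It follows that each point outside $A$ has a neighborhood on which $b(\cdot,\rho)$ has no fixed point for any sufficiently large $\rho$. A partition of unity then gives a continuous function $\rho_0:\mathbb R^n\setminus A\to[\rho_*,\infty)$ such that $x\ne b(x,\rho)$ whenever $\rho\ge\rho_0(x)$.

The field $w_0(x):=x-b(x,\rho_0(x))$ does not vanish on $\mathbb R^n\setminus A$. On $\mathbb R^n\setminus E$, consider the nowhere vanishing homotopy

$$x-b\Big(x,\ \rho_0(x)+\alpha\,\frac{4c_1^2}{R(x)^2}\Big),\qquad \alpha\in[0,1].$$

At $\alpha=1$ all regrets are at most $R(x)/2$, so this field represents $\iota(G)$ by Lemma 2.3. Thus $\iota(G)$ is the image of $[w_0]\in H^n(\mathbb R^n|A)$. The last assertions follow from Lemma 2.2(a). □

Applying Theorem 4.1 to $G'$ and using Lemma 3.1 proves that *i)* implies *ii)* in Theorem 3.1.

## 5 Solutions that Can Be Missed

In this section we assume *ii)* and construct $G'$. Each player receives a variable $t_v$. These variables vanish at feasible points, but along any AKKT sequence they will be positive and of comparable sizes. Each player can then read the current tolerance from the rivals' variables. We use this to force AKKT sequences to follow a prescribed family of approximate best responses.

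Fix a convex $C^\infty$ function $\chi$ on $\mathbb R$ that vanishes on $(-\infty,0]$ and is positive elsewhere. The first lemma is a convex version of Whitney's construction of smooth functions with given zeros. That construction was applied to bilevel problems in [2].

**Lemma 5.1.** *Let $\Gamma$ be a compact set of pairs $(\omega,p)$ in a Euclidean space, with convex sections $\Gamma(p):=\{\omega:(\omega,p)\in\Gamma\}$. There is a $C^\infty$ function $Q\ge0$, convex in $\omega$, whose zero set is $\Gamma$.*

*Proof.* Given $(\bar\omega,\bar p)\notin\Gamma$, choose an affine function $\ell$ that is positive at $\bar\omega$ and negative on $\Gamma(\bar p)$. By compactness, $\ell$ is negative on $\Gamma(p)$ for all $p$ in a neighborhood of $\bar p$. Let $\beta\ge0$ be smooth and supported in that neighborhood, with $\beta(\bar p)>0$. Then $\beta(p)\chi(\ell(\omega))$ is convex in $\omega$, vanishes on $\Gamma$, and is positive near $(\bar\omega,\bar p)$.

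Countably many such functions have no common zero outside $\Gamma$. Scale the $j$-th one so that its $C^j$ norm on the ball of radius $j$ is at most $2^{-j}$, and add them. □

The second lemma is where we use that $S$ carries $\iota(G)$. Put $\tau_j:=2^{-j}$ for $j\ge1$.

**Lemma 5.2.** *Let $\theta\in(0,1)$. There are a continuous map $h:\mathbb R^n\times(0,1]\to\mathbb R^n$, with $\|h(x,\tau)-x\|\le1$, and a sequence $\{s_j\}\subset S$ that clusters at every point of $S$, such that:*

*(a) if $\sigma_v\ge\theta\tau$ and $x^v=\Pi^v(h^v(x,\tau);x^{-v},\sigma_v)$ for all $v$, then $\operatorname{dist}(x,S)\le\tau$;*

*(b) $h$ is constantly equal to $s_j$ near $(s_j,\tau_j)$.*

*Proof.* For $x\notin E$, let $b^v(x):=\Pi^v(x^v;x^{-v},R(x)/2)$. By Lemma 2.3, the unit field $w_1:=(x-b(x))/\|x-b(x)\|$ represents $\iota(G)$. Since $n\ge N\ge2$, Lemma 2.1 provides a unit field $w_0$ on $\mathbb R^n\setminus S$ and a homotopy $W(x,\alpha)$ of unit fields on $\mathbb R^n\setminus E$ from $w_0$ to $w_1$. For $x\notin S$, define

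$$w(x,\tau):=\begin{cases}w_0(x),& R(x)\le\theta\tau/2,\\ W\big(x,\,2R(x)/(\theta\tau)-1\big),&\theta\tau/2\le R(x)\le\theta\tau,\\ w_1(x),&R(x)\ge\theta\tau.\end{cases}$$

Set $h(x,\tau):=x-\min\{1,\operatorname{dist}(x,S)\}\,w(x,\tau)$, with $h(x,\tau):=x$ for $x\in S$. This map is continuous.

Let $x$ satisfy the hypothesis of (a). Suppose that $R(x)\ge\theta\tau$. Then $h(x,\tau)-x=\kappa(b(x)-x)$ with $\kappa>0$. Choose $v$ with $R^v(x)=R(x)$. We have

$$R^v(b^v(x),x^{-v})\le R(x)/2<R^v(x)\le\sigma_v.$$

So $b^v(x)$ differs from $x^v$ and belongs to the set onto which we project. The variational inequality of the projection gives $\kappa\|b^v(x)-x^v\|^2\le0$, a contradiction.

Hence $R(x)<\theta\tau$, and each $x^v$ is interior to the set onto which we project. This forces $h(x,\tau)=x$, that is, $x\in S$.

It remains to arrange (b). The set $S$ is nonempty and compact, so a sequence $\{s_j\}$ as in the statement exists. The sets

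$$O_j:=\{(x,\tau):\|x-s_j\|<\tau_j/2,\ |\tau-\tau_j|<\tau_j/4\}$$

are disjoint and form a locally finite family in $\mathbb R^n\times(0,1]$. On $O_j$, replace $h$ by $(1-\beta_j)h+\beta_js_j$, where $\beta_j$ is a continuous cutoff supported in $O_j$ and equal to one near $(s_j,\tau_j)$. Continuity and the bound on $\|h-x\|$ are preserved. So is (a), because $\operatorname{dist}(x,S)<\tau$ on $O_j$. □

*Proof that ii) implies i) in Theorem 3.1.* We apply Lemma 5.2 with $\theta:=1/(4N)$.

**Step 1: the variables.** Let $z^v:=(y^v,t_v)$, where

$$t_v\in\mathbb R,\qquad y^1\in\mathbb R\times\mathbb R^{n-n_1},\qquad y^2\in\mathbb R\times\mathbb R^{n_1},$$

and $y^v$ is absent for $v\ge3$. These are $n+N+2$ variables, and each is restricted to $[-1,1]$. The box for $x^v$ is $\hat K^v:=K^v+[-1,1]^{n_v}$. Thus $\delta_v\le1$ on the boxes.

Write $\omega^v:=(x^v,y^v)$, and let $p^v$ denote all variables of the rivals of player $v$. Choose $c>0$ with $c(2+\|x\|_\infty)\le1/2$ on $\hat K:=\prod_v\hat K^v$.

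The vectors $y^1$ and $y^2$ serve as messages in homogeneous coordinates. For $y=(y_0,y')$ and $\delta>0$, they are decoded by

$$D(y,\delta):=\frac{y'}{\max\{y_0,\,c\delta/(2N)\}}.$$

**Step 2: the prescribed responses.** For $p^v$ in the box with $\delta_v>0$, we define a value $\zeta^v(p^v)$ for $\omega^v$.

For player 1, let $\tilde x^1$ be the projection of $D(y^2,\delta_1)$ onto $\hat K^1$, and let $\eta:=h((\tilde x^1,x^{-1}),\delta_1)$. Then $\omega^1=\zeta^1(p^1)$ means

$$x^1=\Pi^1(\eta^1;x^{-1},\delta_1/2),\qquad y^1=c\delta_1(1,\eta^2,\dots,\eta^N). \tag{5.1}$$

For $v\ge2$, the equation $\omega^v=\zeta^v(p^v)$ means

$$x^v=\Pi^v\big(D(y^1,\delta_v)^v;x^{-v},\delta_v/2\big)\qquad\text{and, if } v=2,\qquad y^2=c\delta_2(1,x^1). \tag{5.2}$$

Here $D(y^1,\delta_v)^v$ is the block corresponding to player $v$. Each $\zeta^v$ is continuous, and its values satisfy

$$\operatorname{dist}_\infty(x^v,K^v)\le R^v(x^v,x^{-v})\le\delta_v/2,\qquad \|y^v\|_\infty\le\delta_v/2. \tag{5.3}$$

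For $p^v$ in the box, put

$$\Gamma^v(p^v):=\begin{cases}\{\zeta^v(p^v)\},&\delta_v>0,\\ X^v(x^{-v})\times\{0\},&\delta_v=0.\end{cases}$$

By (5.3), limits of $\zeta^v$ as $\delta_v\to0$ lie in $B^v(x^{-v})\times\{0\}$. Hence the graph of $\Gamma^v$ is compact. Let $Q^v(\omega^v,p^v)$ be given by Lemma 5.1, and write $\nabla Q^v$ for its gradient in $\omega^v$. For $p^v$ in the box, the convex function $Q^v(\cdot,p^v)$ attains the value zero. So $\nabla Q^v=0$ exactly on $\Gamma^v(p^v)$.

**Step 3: the game.** Let $\psi$ be an even convex $C^\infty$ function that is zero at the origin and positive elsewhere. It will be specified in Step 6. In $G'$, player $v$ solves, over his or her box,

$$\min\ f^v(x)-t_v\quad s.t.\quad Q^v(\omega^v,p^v)+\psi(t_v-\bar t_v)\le0,\qquad \bar t_v:=\frac1{2(N-1)}\sum_{v'\ne v}t_{v'}. \tag{5.4}$$

The feasible set is $\Gamma^v(p^v)\times\{\bar t_v\}$. Since $|\bar t_v|\le\delta_v/2$, (5.3) shows that it lies in the box and that (R2) holds with $q=1/2$. Conditions (R1), (D1) and (D2) are immediate.

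The optimal value is continuous where $\delta_v>0$, and it equals $\varphi^v(x^{-v})$ where $\delta_v=0$. As $\delta_v\downarrow0$, the $x^v$-part of $\zeta^v$ clusters only at best responses, and $\bar t_v\to0$. So (D3) holds, and $G'$ is a reformulation of $G$.

**Step 4: points where all $\nabla Q^v$ vanish.** Let $\mathcal T:=\{t\in\mathbb R^N:t_v\ge\bar t_v\text{ for all }v\}$ and $T(t):=\max_vt_v$. The smallest entry $t_{\min}$ of $t\in\mathcal T$ satisfies $t_{\min}\ge t_{\min}/2$, so $t\ge0$. It follows that

$$\frac{T(t)}{2N}\le t_v\le T(t),\qquad 0\le t_v-\bar t_v\le T(t)\qquad(t\in\mathcal T). \tag{5.5}$$

Consider a point of the box with $t\in\mathcal T$, $T:=T(t)>0$ and $\nabla Q^v=0$ for all $v$. By (5.5), $\delta_v\ge T/(2N)>0$, so (5.1) and (5.2) hold. By (5.3), the maximum of the $d_v$ is attained by an entry of $t$. Therefore

$$T/(2N)\le\delta_v\le T,\qquad v=1,\dots,N.$$

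Both messages are then decoded exactly. Indeed, $c\delta_2\ge c\delta_1/(2N)$ gives $\tilde x^1=x^1$, and $c\delta_1\ge c\delta_v/(2N)$ gives $D(y^1,\delta_v)^v=\eta^v$. Thus, for all $v$,

$$x^v=\Pi^v\big(h^v(x,\delta_1);x^{-v},\delta_v/2\big),\qquad \delta_v/2\ge\theta\delta_1.$$

Lemma 5.2(a) yields $\operatorname{dist}(x,S)\le\delta_1\le T$.

For $\tau\in(0,1]$, consider the compact set of points of the box with

$$t\in\mathcal T,\qquad T(t)\ge\tau,\qquad \operatorname{dist}(x,S)\ge2T(t). \tag{5.6}$$

Let $\mu(\tau)$ be the smaller of $1$ and the infimum of $\max_v\|\nabla Q^v\|$ over this set. We have just shown that $\mu(\tau)>0$. The function $\mu$ is nondecreasing.

**Step 5: stable zeros near $S$.** Fix $j$ and $t:=(\tau_j,\dots,\tau_j)$, and regard $\zeta:=(\zeta^v)_v$ as a function of $\omega:=(\omega^v)_v$. Let $\omega_j$ be the point

$$x=s_j,\qquad y^1=c\tau_j(1,s_j^2,\dots,s_j^N),\qquad y^2=c\tau_j(1,s_j^1).$$

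Take a sufficiently small closed ball $\mathcal B_j$ around $\omega_j$, of radius at most $\tau_j$. On $\mathcal B_j$, all $\delta_v$ equal $\tau_j$, and $\eta=s_j$ by Lemma 5.2(b). The projections in (5.1) and (5.2) leave their arguments unchanged, because $R(s_j)=0<\tau_j/2$. Consequently $\zeta(\omega_j)=\omega_j$, the map $\zeta^1$ is constant on $\mathcal B_j$, and the other $\zeta^v$ depend only on $\omega^1$.

By this triangular structure, $\omega-\omega_j-\alpha(\zeta(\omega)-\omega_j)$ vanishes in $\mathcal B_j$ only at $\omega_j$, for each $\alpha\in[0,1]$. Hence $\omega-\zeta(\omega)$ has degree one on $\mathcal B_j$. On the boundary of the ball, convexity gives

$$\sum_v\langle\nabla Q^v,\omega^v-\zeta^v\rangle\ge\sum_vQ^v>0.$$

So the map $\omega\mapsto(\nabla Q^v)_v$ also has degree one. Its image of $\mathcal B_j$ therefore contains every vector of norm less than some $\kappa_j>0$.

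**Step 6: the choice of $\psi$.** Neither $\mu$ nor the $\kappa_j$ depend on $\psi$. Let $M:=1+\max_v\max_{\hat K}\|\nabla_{x^v}f^v\|$, and define

$$\tilde\mu(\tau):=\min\Big(\Big\{\frac{\mu(\tau)}{2M}\Big\}\cup\Big\{\frac{\kappa_j}{NM}:\tau_j\ge2\tau\Big\}\Big).$$

This function is positive and nondecreasing on $(0,1]$. Choose $\gamma_i\in(0,\tau_i]$ with $\gamma_i\chi'(1)\le\tau_i\tilde\mu(\tau_i)/2$, and set

$$\psi(\tau):=\sum_{i\ge1}\gamma_i\big(\chi(\tau-\tau_i)+\chi(-\tau-\tau_i)\big).$$

This function has the properties required in Step 3. For $\tau\in(0,1]$, only the terms with $\tau_i<\tau$ contribute, so $0<\psi'(\tau)<\tilde\mu(\tau)$. In particular,

$$2M\psi'(\tau)<\mu(\tau),\qquad NM\psi'(\tau_j/2)<\kappa_j. \tag{5.7}$$

**Step 7: the AKKT points of $G'$.** At feasible points of $G'$, the constraint in (5.4) is active and the bounds are inactive. Hence AKKT means that, along a sequence converging to the point and for some $\lambda^{k,v}\ge0$,

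$$\lambda^{k,v}\psi'(t^k_v-\bar t^{\,k}_v)\to1,\qquad (\nabla_{x^v}f^v(x^k),0)+\lambda^{k,v}\nabla Q^v\to0. \tag{5.8}$$

Suppose that (5.8) holds with limit $(\bar x,0)$. For large $k$, the first relation gives $t_v^k>\bar t^{\,k}_v$ for all $v$. So $t^k\in\mathcal T$ and $T_k:=T(t^k)>0$. By (5.8), (5.5) and (5.7),

$$\|\nabla Q^v\|\le\frac M{\lambda^{k,v}}\le2M\psi'(t_v^k-\bar t^{\,k}_v)\le2M\psi'(T_k)<\mu(T_k)$$

for all $v$. The $k$-th point therefore does not satisfy (5.6) with $\tau=T_k$. This means that $\operatorname{dist}(x^k,S)<2T_k\to0$, so $\bar x\in S$.

Conversely, take $t=(\tau_j,\dots,\tau_j)$, so that $t_v-\bar t_v=\tau_j/2$. By Step 5 and (5.7), there is $\omega\in\mathcal B_j$ with

$$\nabla Q^v=-\psi'(\tau_j/2)\,(\nabla_{x^v}f^v(s_j),0),\qquad v=1,\dots,N.$$

Set $\lambda^{j,v}:=1/\psi'(\tau_j/2)$. The first expression in (5.8) equals one. The second equals $(\nabla_{x^v}f^v(x)-\nabla_{x^v}f^v(s_j),0)$, which tends to zero because $\|x-s_j\|\le\tau_j$. For each $s\in S$, a subsequence of these points converges to the solution $(s,0)$. Hence the set of AKKT points of $G'$ is exactly $S\times\{0\}$. □

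## 6 Algorithm and Convergence

We consider the method of [3, Section 6], which is essentially that of [12]. All constraints $g^v$ are penalized and the bounds are kept exactly.

**Algorithm AL-GNEP:**

**Step 0)** Choose $\vartheta\in(0,1)$, $\gamma>1$, tolerances $0\le\varepsilon_k\to0$, a pair $(x^0,\lambda^0)$, $u^0\in[0,u^{max}]$ and $\rho^{0,v}>0$. Set $k:=0$.

**Step 1)** Find $x^{k+1}\in K$ such that, for every $v$, the distance from $-\nabla_{x^v}L^v_{\rho^{k,v}}(x^{k+1},u^{k,v})$ to $N_{K^v}(x^{k+1,v})$ is at most $\varepsilon_k$.

**Step 2)** Set $\lambda^{k+1,v}:=(u^{k,v}+\rho^{k,v}g^v(x^{k+1}))_+$.

**Step 3)** Let $V^{k,v}:=\|\min\{\lambda^{k,v},-g^v(x^k)\}\|$. Keep $\rho^{k+1,v}:=\rho^{k,v}$ if $V^{k+1,v}\le\vartheta V^{k,v}$. Otherwise, set $\rho^{k+1,v}:=\gamma\rho^{k,v}$.

**Step 4)** Choose $u^{k+1}\in[0,u^{max}]$, increase $k$ and return to Step 1.

**Theorem 6.1.** *Apply Algorithm AL-GNEP to a Debreu game.*

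*(a) Step 1 always has a solution, even with $\varepsilon_k=0$.*

*(b) The sequence $\{x^k\}$ has limit points, and each of them is a solution of the game and an AKKT point.*

*(c) Let $C$ be open and closed in $E$, with nonzero index and isolating neighborhood $U$. There is $\bar\rho$ such that, if all $\rho^{0,v}\ge\bar\rho$, then Step 1 has an exact solution in $U$ at every iteration. If such solutions are used, all limit points lie in $C$.*

*Proof.* For given $u$ and $(\rho^v)_v$, let $\Psi(x)$ be the product of the sets of minimizers of $L^v_{\rho^v}(\cdot,\pi x^{-v},u^v)$ over $K^v$. Its fixed points solve Step 1 exactly, so Kakutani's theorem gives (a).

For (b), limit points exist because $K$ is compact. Let $\bar x$ be one of them, and fix $v$.

Suppose that $\rho^{k,v}\to\infty$. By convexity, $x^{k+1,v}$ minimizes the Augmented Lagrangian up to $\varepsilon_k\operatorname{diam}K^v$. Lemma 4.1 then gives $R^v(\bar x)=0$. Along the subsequence, the multipliers of the constraints inactive at $\bar x$ eventually vanish.

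Suppose instead that $\{\rho^{k,v}\}$ is bounded. Then $V^{k,v}\to0$ and $\{\lambda^{k,v}\}$ is bounded. Passing to the limit in Step 1 shows that $\bar x^v$ is a KKT point of the convex problem $P^v(\bar x^{-v})$, so again $R^v(\bar x)=0$. The multipliers of inactive constraints tend to zero.

Thus $\bar x\in E$, and Step 1 provides the sequence required in Definition 2.1.

For (c), choose $\bar\rho\ge1$ with $c_0/\sqrt{\bar\rho}<\min_{\partial U}R$. The penalty parameters never decrease. By Lemma 4.1 and the convexity of the regrets, $(1-\alpha)\Phi+\alpha\Psi$ has no fixed point on $\partial U$ for $\alpha\in[0,1]$. Hence $\Psi$ has index $\operatorname{ind}(C)\ne0$ on $U$, and it has a fixed point there. By (b), the limit points belong to $\overline U\cap E=C$. □

Part (c) is the best guarantee that is independent of the formulation. Under the assumptions of Corollary 3.1, consider any set of solutions that does not contain an entire component of nonzero index. In some reformulation it contains no AKKT point, so no method generating AKKT sequences can have a limit point in it.

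## 7 Shared Constraints and Nonconvex Games

In this section we drop the boxes and the assumptions (D2) and (D3). Bounds, if present, are included in $g^v$.

The constraints constructed in Section 5 are not shared. If only shared convex descriptions without auxiliary variables are allowed, there is a different exact answer. Let $X\subset\mathbb R^n$ be nonempty, closed and convex, and let each $f^v$ be convex in $x^v$. Following Rosen [17], a point $x\in X$ is a normalized equilibrium if $-(r_v\nabla_{x^v}f^v(x))_v\in N_X(x)$ for some weights $r_v>0$. Such points are AKKT by [3, Theorem 5.3] and the scaling argument that follows it. The next theorem is the converse.

**Theorem 7.1.** *For $\bar x\in X$, the following conditions are equivalent:*

*i) $\bar x$ is AKKT for every shared description $X=\{x:g(x)\le0\}$ by finitely many convex $C^1$ functions;*

*ii) $\bar x$ is a limit of normalized equilibria for objectives $f^v+\langle a_k^v,x^v\rangle$ with $a_k\to0$.*

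*Proof.* The result just quoted and Remark 2.1 show that *ii)* implies *i)*.

For the converse, use $g:=\operatorname{dist}(\cdot,X)^2/2$. Let $\{x^k\}$ be an AKKT sequence with multipliers $\lambda^{k,v}$, and let $p^k$ be the projection of $x^k$ onto $X$. Then $p^k\to\bar x$, and $\nu^k:=\nabla g(x^k)=x^k-p^k$ belongs to $N_X(p^k)$ and tends to zero. Therefore

$$a_k^v:=-\nabla_{x^v}f^v(p^k)-(\lambda^{k,v}+1)\nu^{k,v}\to0.$$

The point $p^k$ is a normalized equilibrium for the corresponding objectives, with weights $1/(\lambda^{k,v}+1)$. □

Without convexity, best responses need not have an index. Nevertheless, a solution missed by AKKT is always unstable under an explicit perturbation.

**Theorem 7.2.** *Let $f^v$ and $g^v$ be arbitrary $C^1$ functions, and let $\bar x$ be a feasible point that is not AKKT. Put $\ell(x):=\sum_v\langle\nabla_{x^v}f^v(\bar x),x^v-\bar x^v\rangle$. There is $r>0$ such that, whenever $0<\varepsilon\le r$ and $|\beta_i^v|\le r$, the game with objectives $f^v$ and constraints*

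$$g_i^v(x)+\varepsilon\ell(x)\le\beta_i^v$$

*has no solution within distance $r$ of $\bar x$.*

*Proof.* Otherwise, there are solutions $x^k\to\bar x$ of such games with $\varepsilon_k\to0^+$ and $\beta^k\to0$. For each $k$ and $v$, the Fritz John conditions give nonnegative numbers $\lambda_0,\lambda_1,\dots,\lambda_{m_v}$, not all zero, with

$$\lambda_0\nabla_{x^v}f^v(x^k)+\varepsilon_k\Big(\sum_{i\ge1}\lambda_i\Big)\nabla_{x^v}f^v(\bar x)+\sum_{i\ge1}\lambda_i\nabla_{x^v}g_i^v(x^k)=0.$$

For large $k$, we have $\lambda_i=0$ whenever $g_i^v(\bar x)<0$. Divide by $\lambda_0+\varepsilon_k\sum_{i\ge1}\lambda_i>0$. The first two terms become a convex combination of $\nabla_{x^v}f^v(x^k)$ and $\nabla_{x^v}f^v(\bar x)$, whose difference from $\nabla_{x^v}f^v(x^k)$ tends to zero. So $\bar x$ is AKKT, a contradiction. □

If all $\beta_i^v$ are equal, the perturbation preserves convexity and the sharing of constraints. For small $\varepsilon$, the choice $\beta_i^v=\varepsilon r\|\nabla\ell\|$ even relaxes every constraint on the ball. Thus AKKT is necessary, in any smooth GNEP, at every solution that survives all small affine perturbations which locally relax the constraints.

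## 8 Conclusions

For Debreu games with at least two players, we have determined the full extent of the failure of AKKT found in [3]. In every formulation, the AKKT solutions form a closed set carrying the fixed point class, and every such set of solutions occurs in some reformulation. When the solution set is locally contractible, the only guarantee is one AKKT point in each component of nonzero index. The Augmented Lagrangian method can reach each of these components, and it has only solutions as limit points, without any constraint qualification.

Theorem 3.1 describes the range of AKKT sets over all reformulations. It does not identify the AKKT set of one given formulation. The constraints that we construct are smooth but not analytic, they are not shared, and their feasible set maps need not be lower semicontinuous. It remains open which sets occur when the reformulation is required to be polynomial, or to have continuous feasible set maps.
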